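# MinSup Games with Quasi-equilibrium Constraints: Existence and Non-existence of Viscosity Equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lignola and Morgan restore the solvability of a MinSup problem with quasi-equilibrium constraints by allowing a tolerance ε at the lower level. We ask whether their method extends to several pessimistic leaders who may use mixed strategies. In general it does not. We construct a problem with two leaders, polynomial data and a quasi-variational inequality with strongly monotone operator, together with a number δ > 0, such that none of their four regularizations has a mixed δ-equilibrium for any small ε. The construction also gives a two-person game on the unit square with upper semicontinuous semialgebraic payoffs and no mixed δ-equilibrium for small δ. For monotone variational inequalities on weakly compact convex sets, under boundedness and uniform continuity assumptions, we prove that the two additive regularizations always have exact mixed equilibria. The other two may still have no approximate ones.

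## 1 Introduction

Let $H_1,\dots,H_N$ be compact metric spaces, the decision sets of $N$ leaders, and put $H=\prod_i H_i$. Let $K$ be a closed convex subset of a Banach space $E$, let $h:H\times K\times K\to\mathbb R$, and let $S$ be a set-valued map from $H\times K$ to $K$. The followers respond to $x\in H$ with a solution of the quasi-equilibrium problem

$$(QE)(x)\qquad \text{find } u\in S(x,u)\ \text{ such that }\ h(x,u,v)\le 0\quad\forall\, v\in S(x,u).$$

Its solution set $\mathcal Q(x)$ is assumed nonempty. Leader $i$ has a bounded objective $f_i:H\times K\to\mathbb R$ and guards against the worst response. Every map $\mathfrak D$ from $H$ to $K$ with nonempty values thus defines a *MinSup game* $\Gamma(\mathfrak D)$, in which leader $i$ chooses $x_i\in H_i$ to minimize

$$F_i^{\mathfrak D}(x)=\sup_{u\in\mathfrak D(x)}f_i(x,u).$$

For $N=1$, $\Gamma(\mathcal Q)$ is the problem studied by Lignola and Morgan [11]. Since it may have no solution, they replace $\mathcal Q$ by one of four maps:

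$$\begin{aligned}
\mathcal Q^\varepsilon(x)&=\{u\in K: d(u,S(x,u))\le\varepsilon,\ \ h(x,u,v)\le\varepsilon\ \ \forall v\in S(x,u)\},\\
\mathfrak S^\varepsilon(x)&=\{u\in K: d(u,S(x,u))<\varepsilon,\ \ h(x,u,v)<\varepsilon\ \ \forall v\in S(x,u)\},\\
\mathcal T^\varepsilon(x)&=\{u\in K: d(u,S(x,u))\le\varepsilon,\ \ h(x,u,v)\le\varepsilon\|u-v\|\ \ \forall v\in S(x,u)\},\\
\mathcal S^\varepsilon(x)&=\{u\in K: d(u,S(x,u))<\varepsilon,\ \ h(x,u,v)<\varepsilon\|u-v\|\ \ \forall v\in S(x,u)\setminus\{u\}\}.
\end{aligned}$$

We call the first two *additive*. Under the assumptions of [11], $\mathfrak S^\varepsilon$ is lower semicontinuous. The regularized cost is then lower semicontinuous too, so it has a minimizer. Limits of these minimizers as $\varepsilon\to0$ are the *viscosity solutions*.

With several leaders, existence is a basic difficulty of the theory [2]. Pang and Fukushima [14] showed that pure equilibria can be absent in very simple examples, and regularization remains a current remedy [9]. Mixed strategies deal with nonconvexity [7], and the method of [11] gives every leader a best reply. It is natural to expect that the two together produce equilibria, or at least approximate ones. We prove the following.

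- **Quasi-variational constraints (Theorem 4.1).** There are a two-leader problem with polynomial data and numbers $\delta,\varepsilon_0>0$ such that none of the four regularized games has a mixed $\delta$-equilibrium for any $\varepsilon\in\,]0,\varepsilon_0]$. The data satisfy the continuity, convexity, monotonicity and compactness assumptions of [11]. The conclusion survives small uniform perturbations of the objectives.
- **Monotone variational constraints (Theorems 4.2 and 4.3).** Suppose that $S$ does not depend on $u$ and $h$ comes from a monotone operator. Under boundedness, weak compactness and uniform continuity assumptions, the additive regularizations have exact mixed equilibria for every $\varepsilon>0$. Under the same assumptions, $\mathcal S^\varepsilon$ and $\mathcal T^\varepsilon$ can fail for all small $\varepsilon$.

The negative results require an answer to a question about games in general: *does a compact game with bounded, jointly lower semicontinuous costs have mixed $\delta$-equilibria for every $\delta>0$?*

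For zero-sum games with bounded Borel costs, semicontinuity in each player's own action suffices, by a theorem of Mertens [13]. For general games, Reny [15] obtains an equilibrium if the mixed extension is also payoff secure. The known counterexamples concern other classes:

- the payoff of Sion and Wolfe [18] is neither upper nor lower semicontinuous;
- Carmona [5] treats payoff secure games and reciprocally upper semicontinuous games;
- Levy [10], using a Bayesian game of Simon and Tomkowicz [17], treats separately continuous payoffs.

Theorem 3.1 answers the question negatively, already for two players with semialgebraic costs on the unit square. We know of no earlier example in which every cost is jointly lower semicontinuous. There is no conflict with the existence theorem of Simon and Zame [16], where ties are resolved as part of the solution. Here pessimism fixes the costs in advance.

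A single such game does not rule out viscosity equilibria, since one could avoid an exceptional value of $\varepsilon$. The second step of the construction makes the obstruction occur at every small tolerance, for one fixed lower level problem.

## 2 Preliminaries and auxiliary results

Consider a game with bounded Borel costs $c_i$, and let $\delta\ge0$. A product $\mu=\bigotimes_i\mu_i$ of Borel probability measures is a *$\delta$-equilibrium* if

$$\int c_i\,d\mu\ \le\ \int c_i(x_i',x_{-i})\,d\mu_{-i}(x_{-i})+\delta\qquad\text{for all } i \text{ and all } x_i'.$$

We use two elementary facts. Adding to $c_i$ a bounded Borel function of $x_{-i}$ does not change the $\delta$-equilibria. If the costs are changed uniformly by at most $\eta$, a $\delta$-equilibrium remains a $(\delta+2\eta)$-equilibrium. When there are two players, $j$ denotes the opponent of $i$.

Define a continuous function $\kappa:[0,+\infty[\,\to[0,2]$ by

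$$\kappa(q)=1+\cos\big(\min\{|\log q|,\pi\}\big),\qquad \kappa(0)=0.$$

It vanishes outside $]e^{-\pi},e^{\pi}[$. Let $C$ be the set of points $[r,w]$ with $0\le r\le1$ and $0<w\le1$, where all the points $[0,w]$ are identified with a vertex $o$. We put $|[r,w]|=r$ and

$$d([r,w],[r',w'])^2=(r+r')^2-2rr'\kappa(w/w').$$

Thus $C$ is a circular sector of radius one and infinite angle, with angular coordinate $\theta=-\log w$. It is separable and has diameter $2$. Moreover,

$$|r-r'|\le d([r,w],[r',w'])\le|r-r'|+|\log(w/w')|.$$

The Euclidean cone over a CAT(1) space is CAT(0) [4, Theorem II.3.14]. A half-line is CAT(1), and $C$ is a closed ball in the cone over a half-line, so $C$ is CAT(0). Hence the midpoint $m$ of any $y,y'\in C$ satisfies

$$d(m,z)^2\le\tfrac12d(y,z)^2+\tfrac12d(y',z)^2-\tfrac14d(y,y')^2\qquad\forall z\in C. \tag{1}$$

We need a self-map of $C$ without approximate fixed points. The idea of obtaining one from an infinite fan comes from Lin and Sternfeld [12]; we need an explicit formula. Put $\lambda(r)=\min\{2,\frac72-3r\}$ and $g([r,w])=[R(r,w),V(r,w)]$, where

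$$R(r,w)=\max\big\{\min\{1,|4r-1|\},\,2w-1\big\},\qquad
V(r,w)=\begin{cases}1& r\le 1/4,\\ \min\{1,\lambda(r)w\}& r>1/4.\end{cases}$$

Then $g(o)=[1,1]$ is well defined. Since $\frac12\le\lambda\le2$ on $[0,1]$, we always have $V(r,w)\ge w/2$.

**Proposition 2.1** *The following hold:*

*i) there is $\ell\ge1$ such that $r\mapsto g([r,w])$ is $\ell$-Lipschitz for every $w$;*

*ii) $g$ is uniformly continuous on $C$;*

*iii) $\inf_{y\in C}d(y,g(y))>0$.*

**Proof**
On each of the strips $r\le1/4$ and $r\ge1/4$, the corresponding formulas make $R$ and $\log V$ Lipschitz functions of $(r,\theta)$. At $r=1/4$ the two formulas give the same point of $C$: if $w\ge1/2$ both give $V=1$, and if $w\le1/2$ then $R=0$. So $(r,\theta)\mapsto g([r,e^{-\theta}])$ is Lipschitz on $[0,1]\times[0,+\infty[$. This proves i).

Let $d(y_n,y_n')\to0$. Along a subsequence, the radii either tend to zero or stay away from zero. In the first case both images tend to $g(o)$, by i). In the second case the differences of the coordinates $(r,\theta)$ tend to zero, and so does $d(g(y_n),g(y_n'))$. This proves ii).

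Suppose that $d(y_n,g(y_n))\to0$, where $y_n=[r_n,w_n]$. We may assume $(r_n,w_n)\to(r,w)\in[0,1]^2$. Then $R(r,w)=r$. Since $R(0,w)=1$, we have $r>0$, and therefore

$$V(r_n,w_n)/w_n\to1. \tag{2}$$

If $r\ge1/2$, then $r=R(r,w)=1$ and $\lambda(r_n)\to1/2$, which contradicts (2). If $r<1/2$, then $V(r_n,w_n)/w_n\ge\min\{1/w_n,2\}$ for large $n$. Now (2) forces $w=1$, so that $R(r,w)=1\neq r$. This proves iii). $\square$

From now on, $G_1=g$ and $G_2$ is the identity of $C$. Turning a fixed point problem into a game by two quadratic losses is a known device (see, for example, [3]). Inequality (1) allows us to use it on $C$.

**Proposition 2.2** *There is $\delta_0>0$ such that the game on $C\times C$ with costs $d(y_i,G_i(y_j))^2$ has no $\delta_0$-equilibrium.*

**Proof**
Let $\nu_1\otimes\nu_2$ be a $\delta$-equilibrium. Put

$$J_i(y)=\int d(y,G_i(y_j))^2\,d\nu_j(y_j),\qquad m_i=\inf_C J_i.$$

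Integrating (1) gives $d(y,y')^2\le2(J_i(y)-m_i)+2(J_i(y')-m_i)$. Since $\int J_i\,d\nu_i\le m_i+\delta$, we get $\iint d^2\,d\nu_i\,d\nu_i\le4\delta$. Hence there is $\bar y_i\in C$ with $\int d(y,\bar y_i)^2d\nu_i(y)\le4\delta$.

Suppose that such equilibria exist along a sequence $\delta\to0$. The maps $G_i$ are uniformly continuous and $C$ is bounded, so $m_i\le J_i(G_i(\bar y_j))\to0$. Consequently

$$\iint\big(d(y_1,g(y_2))^2+d(y_2,y_1)^2\big)\,d\nu_1d\nu_2\le m_1+m_2+2\delta\to0.$$

The integrand is at least $\frac12d(y_2,g(y_2))^2$, which contradicts Proposition 2.1 iii). $\square$

The space $C$ is not compact. To pass to compact action sets, we associate with each triple $a=(r,w,k)\in[0,1]^3$ the point

$$\Pi(a)=[kr,w]\ \text{ if } w>0,\qquad \Pi(a)=o\ \text{ if } w=0,$$

and the loss

$$\beta(a,[r',w'])=(r+r')^2-2k\,rr'\kappa(w/w').$$

For $w>0$ we have $\beta(a,y)=k\,d([r,w],y)^2+(1-k)(r+|y|)^2$, while for $w=0$ we have $\beta(a,y)=(r+|y|)^2$. It follows that $0\le\beta\le4$ and that $\beta$ is $4$-Lipschitz in each of $r$, $k$ and $y$. It is continuous in $a$ for fixed $y$, so it is continuous on $[0,1]^3\times C$.

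**Proposition 2.3** *For $i=1,2$, let $X_i$ be a compact metric space and $a_i:X_i\to[0,1]^3$ a Borel map whose range contains all triples $(r,w,1)$ with $w>0$. Let $\psi_i$ be bounded Borel functions. Then the game with costs*

$$\beta\big(a_i(x_i),\,G_i(\Pi(a_j(x_j)))\big)+\psi_i(x_j)$$

*has no $\delta_0$-equilibrium.*

**Proof**
The terms $\psi_i$ can be dropped. The definitions give $\beta(a,y)\ge d(\Pi(a),y)^2$, with equality when $a=(r,w,1)$ and $w>0$. These last triples represent every point of $C$. So the image of a $\delta_0$-equilibrium under the maps $\Pi\circ a_i$ would be a $\delta_0$-equilibrium of the game in Proposition 2.2. $\square$

## 3 Semicontinuous games without approximate equilibria

We first answer the general question stated in the Introduction.

**Theorem 3.1** *There are bounded semialgebraic functions $c_1,c_2:[0,1]^2\to\mathbb R$, a finite set $Z\subset[0,1]$ and $\delta>0$ such that:*

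*i) $c_1$ and $c_2$ are jointly lower semicontinuous;*

*ii) $c_i$ is continuous in $x_i$ for every $x_j$, and is jointly continuous wherever $x_j\notin Z$;*

*iii) the game with costs $c_1,c_2$ has no $\delta$-equilibrium.*

**Proof**
Take an integer $n\ge8/\delta_0$. Choose a continuous piecewise affine path $t\mapsto(r(t),w(t))$, $t\in[0,1]$, whose image is the comb

$$\big([0,1]\times\{1\}\big)\cup\big(\{0,\tfrac1n,\dots,1\}\times[0,1]\big)$$

and for which $Z=\{t:w(t)=0\}$ is finite. Put $a(t)=(r(t),w(t),1)$.

Choose also a continuous piecewise affine function $\tilde\kappa$ with values in $[0,2]$, vanishing outside $]e^{-\pi},e^\pi[$, such that $|\tilde\kappa-\kappa|\le\delta_0/16$. Define $\tilde\beta$ like $\beta$, with $\tilde\kappa$ in place of $\kappa$. Then $\tilde\beta$ is continuous, $0\le\tilde\beta\le4$ and $|\tilde\beta-\beta|\le\delta_0/8$. Set

$$c_i(x)=\tilde\beta\big(a(x_i),G_i(\Pi(a(x_j)))\big)-4\cdot\mathbf 1_Z(x_j).$$

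These functions are semialgebraic because $R$, $V$ and $\tilde\kappa$ are. Property ii) holds because $\Pi\circ a$ is continuous outside $Z$. On the closed set $\{x_j\in Z\}$ the function $c_i$ has a continuous restriction and is nonpositive. Elsewhere it is continuous and nonnegative. This gives i).

Suppose that there is a $\delta_0/4$-equilibrium. After $\tilde\beta$ is replaced by $\beta$, it is a $\delta_0/2$-equilibrium. Every $(r,w)\in[0,1]^2$ can be moved onto the comb by changing $r$ by at most $1/n$, and this changes the player's own cost by at most $4/n\le\delta_0/2$. We obtain a $\delta_0$-equilibrium of the game in which all triples $(r,w,1)$ are available. This contradicts Proposition 2.3. $\square$

Regularized costs increase with the tolerance. We therefore need an increasing family of games, indexed by a level $s$, all of which are covered by Proposition 2.3. To obtain it, we let each player also guess the level. An action with coordinate $w$ has its full effect only when the guess is accurate within $w/2$.

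Put $\tau=1/50$, so that $2\tau<e^{-\pi}$, and let

$$H_1=H_2=[0,1]^2\times[0,\tau],\qquad x_i=(r_i,w_i,t_i).$$

Let $\chi(q)=\min\{1,(2-2|q|)^+\}$. For $s\in\mathbb R$ define

$$a^s(x_i)=\Big(r_i,\,w_i,\,\chi\Big(\frac{s-t_i}{w_i}\Big)\Big),\qquad b_i(s,x)=\beta\big(a^s(x_i),G_i(\Pi(a^s(x_j)))\big),$$

where the third entry of $a^s(x_i)$ is $0$ if $w_i=0$.

If $w_j>0$, let $\sigma^-(s,x_j)=\sigma^+(s,x_j)$ be the projection of $(s-t_j)/w_j$ onto $[-1,1]$. If $w_j=0$, let both equal the sign of $s-t_j$ for $s\ne t_j$, and put $\sigma^\pm(t_j,x_j)=\pm1$. With $M=8\ell+16e^\pi$, set

$$c_i^\pm(s,x)=b_i(s,x)+M\sigma^\pm(s,x_j),\qquad s\in[0,\tau]. \tag{3}$$

The choice $t_i=s$ is available to each player. Proposition 2.3 therefore gives the following.

**Corollary 3.1** *For every $s\in[0,\tau]$ and either sign, the game with costs $c_1^\pm(s,\cdot)$, $c_2^\pm(s,\cdot)$ has no $\delta_0$-equilibrium.*

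The last term in (3) does not affect incentives. Its role is to make the costs increase with $s$. The next result proves this, and expresses the costs through a continuous function of a few additional variables. We write

$$b_i^0(x)=\beta\big((r_i,w_i,1),G_i(o)\big),\qquad p_i(x)=(t_j-t_i,\,w_i,\,w_j).$$

The function $b_i^0$ is continuous on $H$. We denote by $\Sigma$ the Euclidean unit sphere of $\mathbb R^3$ and put $\hat p=p/\|p\|$ for $p\neq0$.

**Proposition 3.1** *There are continuous functions $P_i:H\times[-1,1]\times\Sigma\to\mathbb R$ such that:*

*i) $|P_i(x,\sigma,\zeta)-b_i^0(x)|\le M$ and $P_i(x,\pm1,\zeta)=b_i^0(x)\pm M$;*

*ii) if $w_j>0$, then $P_i(x,\cdot,\hat p_i(x))$ is nondecreasing and*

$$c_i^\pm(s,x)=P_i\big(x,\sigma^\pm(s,x_j),\hat p_i(x)\big)\qquad\forall s\in[0,\tau];$$

*iii) if $w_j=0$, then $c_i^\pm(s,x)=b_i^0(x)+M\sigma^\pm(s,x_j)$ for all $s\in[0,\tau]$.*

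**Proof**
*Step 1.* For $s\in[0,\tau]$ we have $\beta(a^s(x_i),G_i(o))=b_i^0(x)$. For $i=2$ both sides equal $r_2^2$. For $i=1$, recall that $G_1(o)=[1,1]$. The third entry of $a^s(x_1)$ matters only if $\kappa(w_1)\neq0$. In that case $w_1>2\tau\ge2|s-t_1|$, so this entry equals $1$.

Moreover, $|\Pi(a^s(x_j))|\le2(1-|\sigma^\pm(s,x_j)|)$. By Proposition 2.1 i) and the Lipschitz property of $\beta$,

$$|b_i(s,x)-b_i^0(x)|\le M\big(1-|\sigma^\pm(s,x_j)|\big)\qquad\forall s\in[0,\tau]. \tag{4}$$

In particular, iii) holds.

*Step 2.* For $w_j>0$ and $\sigma\in[-1,1]$, put $B_i(x,\sigma)=b_i(t_j+\sigma w_j,x)$. We claim that $B_i(x,\cdot)$ is $M$-Lipschitz.

The target $G_i([\chi(\sigma)r_j,w_j])$ is $2\ell$-Lipschitz in $\sigma$, which contributes at most $8\ell$. It has the form $[r',w']$ with $w'\ge w_j/2$. If $w_i\le e^{-\pi}w_j/2$, then $\kappa(w_i/w')=0$ for all $\sigma$, and the third entry of player $i$'s triple is irrelevant. Otherwise this entry, $\chi((t_j-t_i+\sigma w_j)/w_i)$, is $4e^\pi$-Lipschitz in $\sigma$ and contributes at most $16e^\pi$. The claim follows.

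*Step 3.* Let $w_j^n>0$ and $(x^n,\sigma^n,\zeta^n)\to(x,\sigma,\zeta)$, where $\zeta^n=\hat p_i(x^n)$. We show that $B_i(x^n,\sigma^n)$ converges. Put $\rho=\chi(\sigma)r_j$.

Suppose first that $w_j>0$, or that $w_j=0$, $i=1$ and $\rho\le1/4$. Then the targets converge in $C$; in the second case their limit is $[1-4\rho,1]$. If $w_i>0$, the triples of player $i$ also converge. If $w_i=0$, the value of $\beta$ at a limit triple does not depend on its third entry. In both situations the continuity of $\beta$ gives convergence.

In the remaining cases $w_j=0$, and for large $n$ the targets are $[r_n',\lambda_nw_j^n]$, where $(r_n')_n$ converges and $(\lambda_n)_n$ converges in $[\frac12,2]$. It suffices to prove the convergence of

$$\chi\Big(\frac{\zeta_1^n+\sigma^n\zeta_3^n}{\zeta_2^n}\Big)\,\kappa\Big(\frac{\zeta_2^n}{\lambda_n\zeta_3^n}\Big), \tag{5}$$

which is read as $0$ when $\zeta_2^n=0$. This is clear if $\zeta_2>0$ and $\zeta_3>0$. Whenever (5) is nonzero, we have

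$$e^{-\pi}/2\le\zeta_2^n/\zeta_3^n\le2e^\pi,\qquad|\zeta_1^n|\le\zeta_2^n+\zeta_3^n.$$

On the unit sphere these inequalities keep both $\zeta_2^n$ and $\zeta_3^n$ away from zero. So if $\zeta_2\zeta_3=0$, then (5) vanishes for large $n$.

*Step 4.* By Step 3, $B_i$, viewed as a function of $(x,\sigma,\hat p_i(x))$, extends continuously to the closure of its domain. By Tietze's theorem it has a continuous extension $\tilde B_i$ to $H\times[-1,1]\times\Sigma$. Let $P_i$ be the median of the three functions

$$b_i^0+M\sigma-M(1-|\sigma|),\qquad\tilde B_i+M\sigma,\qquad b_i^0+M\sigma+M(1-|\sigma|).$$

Then i) holds. When $w_j>0$ and $\zeta=\hat p_i(x)$, all three functions are nondecreasing in $\sigma$, the second by Step 2. So is their median. The identity in ii) follows from (4). $\square$

## 4 Viscosity equilibria

The following definition carries the viscosity solutions of [11] over to several leaders.

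**Definition 4.1** *Let $\mathfrak D=\{\mathfrak D^\varepsilon,\varepsilon>0\}$ be a family of maps from $H$ to $K$ whose games have Borel costs. A probability measure $\mu$ on $H$ is a $\mathfrak D$-viscosity equilibrium if there are $\varepsilon_n\downarrow0$, $\delta_n\to0$ and $\delta_n$-equilibria $\mu^n$ of $\Gamma(\mathfrak D^{\varepsilon_n})$ which converge weakly to $\mu$.*

This asks less than [11, Definition 4.2]: it allows randomization and vanishing errors, and it imposes no condition on the values. Non-existence is accordingly a stronger conclusion. In the existence result we will obtain $\delta_n=0$, together with a statement about the values.

It is convenient to treat the four regularizations together. We call a map $\mathfrak D$ a *strict $\varepsilon$-relaxation*, for $\varepsilon>0$, if for every $x$

$$\{u\in K: d(u,S(x,u))<\varepsilon,\ h(x,u,v)\le0\ \forall v\in S(x,u)\}\subseteq\mathfrak D(x)\subseteq\{u\in K:d(u,S(x,u))<\varepsilon\}.$$

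A *non-strict $\varepsilon$-relaxation*, for $\varepsilon\ge0$, is defined with $\le\varepsilon$ in place of $<\varepsilon$. The maps $\mathfrak S^\varepsilon$ and $\mathcal S^\varepsilon$ are strict $\varepsilon$-relaxations, and $\mathcal Q^\varepsilon$ and $\mathcal T^\varepsilon$ are non-strict ones. The map $\mathcal Q$ is a non-strict $0$-relaxation.

**Theorem 4.1** *There are compact boxes $H_1,H_2\subset\mathbb R^3$ and $K\subset\mathbb R^{10}$, data $S,h,f_1,f_2$, and numbers $\delta,\varepsilon_0>0$ such that, with the Euclidean norm on $\mathbb R^{10}$:*

*i) $S$ is continuous, has nonempty compact convex values, and is described by finitely many polynomial equations and inequalities;*

*ii) $h(x,u,v)=\langle u-\mathbf 1,u-v\rangle$, where $\mathbf 1=(1,\dots,1)$, and $\mathcal Q(x)\ne\emptyset$ for every $x$;*

*iii) $f_1$ and $f_2$ are polynomials;*

*iv) if $\varepsilon\le\varepsilon_0$ and $\mathfrak D$ is a strict or non-strict $\varepsilon$-relaxation with Borel costs, then $\Gamma(\mathfrak D)$ has no $\delta$-equilibrium.*

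*In particular, $\Gamma(\mathcal Q)$ has no $\delta$-equilibrium, and none of the families $\{\mathcal Q^\varepsilon\}$, $\{\mathfrak S^\varepsilon\}$, $\{\mathcal T^\varepsilon\}$, $\{\mathcal S^\varepsilon\}$ has a viscosity equilibrium. These conclusions and iv) also hold for all continuous objectives in a uniform neighbourhood of $(f_1,f_2)$.*

**Proof**
We keep the sets $H_i$ and the notation of Section 3, and put $\eta=\delta_0/8$.

*Step 1: the data.* Let

$$\nu(\alpha,\alpha')=\big(\alpha,\ (1-\alpha^2)\alpha',\ (1-\alpha^2)(1-\alpha')\big),\qquad\alpha\in[-1,1],\ \alpha'\in[0,1].$$

These vectors have $\ell^1$-norm at least $1$, and they meet every ray of $\mathbb R\times\mathbb R_+^2$. So each $p_i(x)$ can be written as $\xi\,\nu(\alpha,\alpha')$ with $\xi\in[0,3]$.

The lower level variable is $u=(u_1,u_2)$, where

$$u_i=(z_i,\sigma_i,\xi_i,\alpha_i,\alpha_i')\in[0,1]\times[-1,1]\times[0,3]\times[-1,1]\times[0,1].$$

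This defines $K$. We write $\nu_i=\nu(\alpha_i,\alpha_i')$.

By uniform continuity, choose $L>4$ such that each $P_i$ changes by at most $\eta$ when its last argument moves by at most $8/L$. Put

$$q_i(x,u)=t_j+\sigma_iw_j+L\,\|p_i(x)-\xi_i\nu_i\|_\infty.$$

This is a maximum of six polynomials, and $q_i\le\bar q:=2+4L$. Let $L'=2M\bar q/\eta$ and $\gamma=1/(\bar q+L')$.

Define $S(x,u)$ as the set of $v\in K$ which agree with $u$ except possibly in the two $z$-coordinates, and whose $z$-coordinates $z_1',z_2'$ satisfy

$$z_i'\le z_i\Big(1-\gamma\big(q_i(x,u)+L'(1-z_i)\big)\Big).$$

The right-hand side is continuous and nonnegative, so i) holds. Moreover,

$$d(u,S(x,u))=\gamma\sqrt{D_1^2+D_2^2},\qquad\text{where } D_i=z_i\big(q_i+L'(1-z_i)\big)^+. \tag{6}$$

Take $h$ as in ii). For $v\in S(x,u)$ we have $h(x,u,v)=\sum_i(z_i-1)(z_i-z_i')$, and $z_i=0$ forces $z_i'=0$. Therefore

$$z_1,z_2\in\{0,1\}\ \Longrightarrow\ h(x,u,v)=0\quad\forall v\in S(x,u). \tag{7}$$

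In particular, every $u$ with $z_1=z_2=0$ belongs to $\mathcal Q(x)$, so ii) holds.

We begin with the continuous objectives

$$\bar f_i(x,u)=(1-z_i)\big(b_i^0(x)-M\big)+z_i\,P_i(x,\sigma_i,\hat\nu_i).$$

Put $\varepsilon_0=\gamma\tau$. Let $\mathfrak D$ be an $\varepsilon$-relaxation with $\varepsilon\le\varepsilon_0$, and write $\varepsilon=\gamma s$, so that $s\in[0,\tau]$. Fix $x$ and $i$, and set

$$c=c_i^\pm(s,x),\qquad\sigma^*=\sigma^\pm(s,x_j),$$

with the sign $-$ in the strict case and $+$ in the non-strict case. We shall prove that

$$c\ \le\ \sup_{u\in\mathfrak D(x)}\bar f_i(x,u)\ \le\ c+\eta. \tag{8}$$

Below, $\prec$ stands for $<$ in the strict case and for $\le$ in the non-strict case. When $w_j=0$, we have $\sigma^*=1$ if $t_j\prec s$, and $\sigma^*=-1$ otherwise.

*Step 2: the lower bound.* If $\sigma^*=-1$, then $c=b_i^0(x)-M$, and this value is attained at $z_1=z_2=0$.

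Let $\sigma^*>-1$. Take $z_j=0$, $z_i=1$ and $\xi_i\nu_i=p_i(x)$. By (6) and (7), this point belongs to $\mathfrak D(x)$ whenever $t_j+\sigma_iw_j\prec s$. If $w_j=0$, we may take $\sigma_i=1$, which gives the value $b_i^0(x)+M=c$. If $w_j>0$, every $\sigma_i\in[-1,\sigma^*[$ is admissible. The corresponding values $P_i(x,\sigma_i,\hat p_i(x))$ tend to $c$ as $\sigma_i\uparrow\sigma^*$.

*Step 3: the upper bound.* Let $u\in\mathfrak D(x)$. By (6), $D_i\prec s$. If $z_i\le\eta/(2M)$, Proposition 3.1 gives

$$\bar f_i(x,u)\le b_i^0(x)-M+2Mz_i\le c+\eta.$$

Otherwise $L'z_i\ge\bar q$, and hence

$$z_i\big(q_i+L'(1-z_i)\big)-q_i=(1-z_i)(L'z_i-q_i)\ge0.$$

So $q_i\prec s$. We also have $\bar f_i(x,u)\le P_i(x,\sigma_i,\hat\nu_i)$. If $\sigma^*=1$, the right-hand side is at most $b_i^0(x)+M=c$.

It remains to consider $\sigma^*<1$. Then $w_j>0$, because $w_j=0$ would give $t_j\le q_i\prec s$ and $\sigma^*=1$. Thus $s<t_j+w_j$. From $q_i\le s$ we obtain

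$$\sigma_i\le\sigma^*,\qquad L\|p_i(x)-\xi_i\nu_i\|_\infty\le s-t_j-\sigma_iw_j\le2w_j\le2\|p_i(x)\|.$$

It follows that $\|p_i(x)-\xi_i\nu_i\|\le4\|p_i(x)\|/L$. Hence $\xi_i>0$ and $\|\hat p_i(x)-\hat\nu_i\|\le8/L$. By the choice of $L$ and Proposition 3.1 ii),

$$\bar f_i(x,u)\le P_i(x,\sigma_i,\hat p_i(x))+\eta\le P_i(x,\sigma^*,\hat p_i(x))+\eta=c+\eta.$$

This proves (8).

*Step 4: conclusion.* Consider the pairs of continuous objectives with $\|f_i-\bar f_i\|_\infty<\eta$. They form an open set, which contains a pair of polynomials. For any such pair, (8) shows that the costs of $\Gamma(\mathfrak D)$ differ from $c_i^\pm(s,\cdot)$ by at most $2\eta=\delta_0/4$. A $\delta_0/2$-equilibrium of $\Gamma(\mathfrak D)$ would then contradict Corollary 3.1. So iv) holds with $\delta=\delta_0/2$.

Finally, the graphs of $\mathcal Q$ and of the four regularizations are semialgebraic, hence countable unions of compact sets. For continuous $f_i$, each set $\{F_i^{\mathfrak D}>l\}$ is then also a countable union of compact sets. The costs of these five games are therefore Borel, and iv) applies to them. $\square$

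**Remark 4.1** In Theorem 4.1 the function $h$ is affine in $v$, and $h(x,u,v)+h(x,v,u)=\|u-v\|^2$. The assumptions of [11, Propositions 3.1 and 4.2] hold, and $\mathfrak S^\varepsilon$ is lower semicontinuous. So in $\Gamma(\mathfrak S^\varepsilon)$ each leader has a best reply to every mixed strategy of the rival. The regularization does for each leader what it was designed to do, and still no pair of strategies is close to being mutually optimal.

We now turn to variational inequalities, with any number of leaders. We use the following assumptions:

$\mathcal M_1)$ $K$ is bounded, with diameter $D$. The set $S(x,u)=S(x)$ is nonempty, convex and weakly compact, and it depends continuously on $x$ in the Hausdorff distance.

$\mathcal M_2)$ $h(x,u,v)=\langle A(x,u),u-v\rangle$, where $A:H\times K\to E^*$ is bounded. Each $A(x,\cdot)$ is monotone and weak\* continuous on segments, and $x\mapsto A(x,\cdot)$ is continuous for uniform convergence on $K$.

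$\mathcal M_3)$ Each $f_i$ is bounded and uniformly continuous on $H\times K$, where $K$ carries the norm distance.

Put

$$\varrho(x,u)=\max\Big\{d(u,S(x)),\ \max_{v\in S(x)}\langle A(x,u),u-v\rangle\Big\}.$$

Then $\mathcal Q^\varepsilon(x)=\{\varrho(x,\cdot)\le\varepsilon\}$ and $\mathfrak S^\varepsilon(x)=\{\varrho(x,\cdot)<\varepsilon\}$.

For convex minimization, the Lipschitz stability of $\varepsilon$-solutions is due to Attouch and Wets [1]. Here $\varrho(x,\cdot)$ need not be convex, and the next result takes the place of convexity. It is an implicit discrete analogue of the decay of the gap along best response dynamics in monotone games [8].

**Proposition 4.1** *Assume $\mathcal M_1)$ and $\mathcal M_2)$. For all $x\in H$, $u\in K$ and $\theta\in\,]0,1]$ there is $u'\in K$ such that*

$$\|u'-u\|\le\theta D,\qquad\varrho(x,u')\le(1-\theta)\varrho(x,u).$$

**Proof**
The operator $T(y)=A(x,(1-\theta)u+\theta y)$ is monotone on $S(x)$ and weak\* continuous on segments. We recall why its variational inequality on $S(x)$ has a solution. By monotonicity, the weakly compact sets $\{y\in S(x):\langle T(v),y-v\rangle\le0\}$, $v\in S(x)$, form a KKM family. They have a common point $y$ by Fan's lemma [6]. Letting $v$ tend to $y$ along segments gives $\langle T(y),y-v\rangle\le0$ for all $v\in S(x)$.

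Put $u'=(1-\theta)u+\theta y$. By convexity, $d(u',S(x))\le(1-\theta)d(u,S(x))$. For $v\in S(x)$,

$$\langle A(x,u'),u'-v\rangle\le\langle A(x,u'),u'-y\rangle=(1-\theta)\langle A(x,u'),u-y\rangle\le(1-\theta)\langle A(x,u),u-y\rangle.$$

The last step uses monotonicity and $u-u'=\theta(u-y)$. Since $y\in S(x)$, the result follows. $\square$

**Theorem 4.2** *Assume $\mathcal M_1)$–$\mathcal M_3)$, and put $\Delta(x,x')=\sup_{u\in K}|\varrho(x,u)-\varrho(x',u)|$. Then:*

*i) for every $\varepsilon>0$, the Hausdorff distance between $\mathcal Q^\varepsilon(x)$ and $\mathfrak S^\varepsilon(x')$ is at most $D\Delta(x,x')/\varepsilon$;*

*ii) for every $\varepsilon>0$, the games $\Gamma(\mathcal Q^\varepsilon)$ and $\Gamma(\mathfrak S^\varepsilon)$ have the same continuous costs $F_i^\varepsilon$ and have an exact mixed equilibrium;*

*iii) there exists a $\mathfrak S$-viscosity equilibrium.*

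*If, moreover, $K$ is weakly compact and every $f_i(x,\cdot)$ is weakly upper semicontinuous, then every $\mathfrak S$-viscosity equilibrium $\mu$, with $\varepsilon_n$ and $\mu^n$ as in Definition 4.1, satisfies*

$$\limsup_n\int F_i^{\varepsilon_n}d\mu^n\le\inf_{x_i\in H_i}\int F_i^{\mathcal Q}(x_i,x_{-i})\,d\mu_{-i}\qquad\forall i. \tag{9}$$

**Proof**
Proposition 4.1 with $\theta=1$ shows that all the sets involved are nonempty. Let $u\in\mathcal Q^\varepsilon(x)$ and $\Delta=\Delta(x,x')$, so that $\varrho(x',u)\le\varepsilon+\Delta$. For each $\theta\in\,]\Delta/(\varepsilon+\Delta),1]$, Proposition 4.1 gives a point of $\mathfrak S^\varepsilon(x')$ within distance $\theta D$ of $u$. Exchanging $x$ and $x'$ and using $\mathfrak S^\varepsilon\subseteq\mathcal Q^\varepsilon$, we get i).

Writing $\operatorname{haus}$ for the Hausdorff distance, we have

$$\Delta(x,x')\le(1+\|A\|_\infty)\operatorname{haus}(S(x),S(x'))+D\sup_{u\in K}\|A(x,u)-A(x',u)\|.$$

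So $\Delta(x,x')\to0$ as $x'\to x$. By i) and $\mathcal M_3)$, the two games have the same costs, and these costs are continuous. A game with compact metric action sets and continuous costs has a mixed equilibrium [7], which proves ii). The probability measures on each $H_i$ form a weakly compact metrizable set, so iii) follows.

Under the additional assumptions, let $u_n\in\mathcal Q^{\varepsilon_n}(x)$. A subsequence converges weakly to some $u$, and $u\in S(x)$ because $d(\cdot,S(x))$ is weakly lower semicontinuous. By monotonicity, $\langle A(x,v),u_n-v\rangle\le\varepsilon_n$ for all $v\in S(x)$. Passing to the limit, and then letting $v$ tend to $u$ along segments, we find $u\in\mathcal Q(x)$. The weak upper semicontinuity of $f_i(x,\cdot)$ now gives $F_i^\varepsilon\downarrow F_i^{\mathcal Q}$ pointwise.

Fix $x_i$ and $\varepsilon>0$. The equilibrium inequality, the bound $F_i^{\varepsilon_n}\le F_i^\varepsilon$ for large $n$, and the continuity of $F_i^\varepsilon$ yield

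$$\limsup_n\int F_i^{\varepsilon_n}d\mu^n\le\int F_i^\varepsilon(x_i,x_{-i})\,d\mu_{-i}.$$

Letting $\varepsilon\downarrow0$ proves (9). $\square$

**Remark 4.2** For one leader, (9) says that the regularized values converge to the MinSup value, as required in [11, Definition 4.2]. Statements i)–iii) need no weak continuity of the objectives.

Theorem 4.2 depends on the choice of the regularization.

**Theorem 4.3** *There are a two-leader problem satisfying $\mathcal M_1)$–$\mathcal M_3)$ and numbers $\delta,\varepsilon_0>0$ with the following properties:*

*i) $S(x)=K$ is a square in the Euclidean plane, $A(x,\cdot)$ is the gradient of a convex function, and $f_i(x,u)=u_i$;*

*ii) for $0<\varepsilon<\varepsilon_0$, neither $\Gamma(\mathcal S^\varepsilon)$ nor $\Gamma(\mathcal T^\varepsilon)$ has a $\delta$-equilibrium.*

*This problem has a $\mathfrak S$-viscosity equilibrium, but no $\mathcal S$- or $\mathcal T$-viscosity equilibrium.*

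**Proof**
Take the sets $H_i$ of Section 3, and put $\varphi_i(s,x)=c_i^-(s,x)+s$ for $s\in[0,\tau]$. By Proposition 3.1, $\varphi_i(\cdot,x)$ is strictly increasing and left-continuous, takes values in $[-M,M+5]$, and has right limit $c_i^+(s,x)+s$ at each $s<\tau$. Also, $\varphi_i(s,\cdot)$ is continuous at $x$ whenever $s\ne t_j$.

Let $K=[-M,M+5]^2$, and let $A_i(x,u)$ be the Lebesgue measure of

$$\{s\in[0,\tau]:\varphi_i(s,x)<u_i\}.$$

For given $(x,u)$, the equality $\varphi_i(s,x)=u_i$ holds for at most one $s$. So $A$ is continuous, by dominated convergence. Each $A_i$ depends on $u$ only through $u_i$, is nondecreasing in $u_i$, and vanishes at $u_i=-M$. Hence $A(x,\cdot)$ is the gradient of a convex function, and $\mathcal M_1)$–$\mathcal M_3)$ hold.

Let $0<\varepsilon<\tau$. If $u\in\mathcal S^\varepsilon(x)$, then $A_i(x,u)<\varepsilon$. This is clear when $u_i=-M$, and otherwise it follows by testing with a point obtained from $u$ by lowering $u_i$. Conversely, if $u_j=-M$ and $A_i(x,u)<\varepsilon$, then $\|A(x,u)\|<\varepsilon$, so $u\in\mathcal S^\varepsilon(x)$. The same statements hold for $\mathcal T^\varepsilon$ with non-strict inequalities. Therefore

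$$F_i^{\mathcal S^\varepsilon}(x)=\sup\{u_i:A_i(x,u)<\varepsilon\}=c_i^-(\varepsilon,x)+\varepsilon,$$

$$F_i^{\mathcal T^\varepsilon}(x)=\sup\{u_i:A_i(x,u)\le\varepsilon\}=c_i^+(\varepsilon,x)+\varepsilon.$$

Corollary 3.1 gives ii) with $\delta=\delta_0$ and $\varepsilon_0=\tau$. Theorem 4.2 gives the $\mathfrak S$-viscosity equilibrium. $\square$

## 5 Conclusions

With one leader, the viscosity method of [11] works because it makes the pessimistic cost lower semicontinuous. With two leaders, lower semicontinuity does not guarantee even approximate mixed equilibria. One quasi-variational inequality with polynomial data exhibits this failure for all four regularizations and all small tolerances. For monotone variational inequalities satisfying $\mathcal M_1)$–$\mathcal M_3)$, the additive regularizations are continuous and the method extends to any number of leaders, while the two norm-weighted regularizations can still fail.

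Theorem 4.1 concerns relaxations with a tolerance that is common to the leaders and independent of their decisions. It makes no assertion about every inner regularization in the abstract sense of [11]. The example is stable under perturbations of the objectives. We do not know whether the failure can also be made stable under smooth perturbations of the lower level data.
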